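# Influence Functions and Dimension-Free Inference in Partially Linear Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partially linear index model adds an unrestricted function of $d$ linear combinations of $p$ features to an interpretable parametric regression. Its known influence functions treat the index as a regular parameter. However, the index is not regular when the unrestricted function is rough or $d$ is chosen too large. We derive the influence functions of the interpretable coefficients in both cases. Rough directions of the index cost no information, while one superfluous index can remove every influence function. We then construct a *doubly robust* estimator that remains valid at such distributions. Its error is of order $\log(p\wedge n)\sqrt{(1+J)/n}$ plus a product of two nuisance errors, where $J$ is the Rényi divergence of a working feature law from a Gaussian. No smoothness, sparsity, bound on $p$, or identification of the index is needed, and the interpretable features may be functions of the other features. A lower bound shows that the rate is optimal up to logarithmic factors.

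## 1 Introduction

One way to keep a prediction model readable is to confine its complexity to a residual term. Sani, Lee, Nabi and Shpitser [1] do so with the model

$$Y=h(X_{\rm int};\psi)+r(\gamma^TX_{\rm uint})+\epsilon,\qquad E[\epsilon\mid X_{\rm int},X_{\rm uint}]=0. \tag{1}$$

Here $h$ is known, $r$ is unrestricted, and $\gamma$ is a $p\times d$ matrix with $d$ chosen by the user. Their main theorem describes the influence functions for $(\psi,\gamma)$. They leave open the efficient influence function and very high dimensional problems.

Earlier work falls into two groups. The first treats the index as a regular parameter. This includes the estimating equations of [2], the efficient estimators of [3, 4], and the nearly root-$n$ subspace estimator of [5]. These results need a smooth $r$ and the correct $d$.

The second group relaxes regularity or low dimensionality. For instance, [6] gives tests that remain valid under weak identification, with the single-index model as an example. Inference on a single index with $p>n$ is developed in [7, 8], using sparsity and elliptical or Gaussian features.

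In this paper we study the interpretable coefficient $\psi$ without asking that $\gamma$ be regular, or even estimable. We first extend the characterization in [1] to rough $r$ and to overspecified $d$. In the latter case the space in [1] is in general too large. We then show that $\psi$ can still be estimated uniformly over the model, and determine the minimax rate up to logarithms. For a known feature law with Gaussian $X_{\rm uint}$, the error is $O(n^{-1/2}\log n)$ for every $p$. To our knowledge, no earlier result gives such a bound when $X_{\rm uint}$ determines $X_{\rm int}$.

Section 2 motivates our identification condition, and Section 3 reviews the required concepts. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. Proofs are in the Supplement.

## 2 The Tradeoff Between Flexibility And Identification

Write $Z=X_{\rm uint}$ and $X=(X_{\rm int},Z)$. Suppose $h=\psi^TA$ for a known vector $A=A(X_{\rm int})$. As an example, $A$ may be a patient's age and $Z$ a detailed medical record.

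One can avoid the index by allowing an arbitrary function of $Z$ in (1), which gives the partially linear model [9]. Estimation then rests on $A-E[A\mid Z]$, and requires $E\operatorname{Cov}(A\mid Z)$ to be positive definite. Such overlap conditions become restrictive in high dimensions [10]. If the record determines the age, then $\psi$ is not identified in this larger model.

The index structure permits a weaker condition. Two competing versions of (1) involve at most $2d$ linear combinations of $Z$. It therefore suffices that no $2d$ linear combinations predict a nonzero contrast of $A$ perfectly. The difficulty is that we do not know which combinations to adjust for, and when $p\gg n$ we generally cannot learn them.

## 3 Index Models and Semiparametric Inference

Let $\mathcal R_k$ be the set of functions $r(\gamma^Tz)$ with $r$ Borel and $\gamma\in\mathbb R^{p\times k}$, and let $\mathcal R_0$ be the constants. For $1\le d<p$, the model $\mathcal M_d$ consists of the laws with

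$$\mu(X):=E[Y\mid X]=h(X_{\rm int};\psi)+m(Z),\qquad \psi\in\mathbb R^q,\quad m\in\mathcal R_d.$$

A law is always taken together with one such pair $(\psi,m)$. Its *true dimension* $d_0$ is the least $k$ such that $m$ agrees almost surely with an element of $\mathcal R_k$.

A *regular path* through $P$ is a family $P_t\in\mathcal M_d$, with $P_0=P$, that has three properties at $t=0$:

- it is differentiable in quadratic mean, with score $\dot\ell$;
- $\psi_t$ has a derivative $\dot\psi$;
- $(\mu_t-\mu)/t\to E[\epsilon\dot\ell\mid X]$ in $L^2(P)$.

The last property is the usual interchange of differentiation and conditional expectation. Nothing is assumed about $r_t$ or $\gamma_t$ separately.

An *influence function* for $\psi$ is a mean-zero $\phi\in L^2(P)^q$ with $E[\phi\dot\ell]=\dot\psi$ on every regular path. Every regular asymptotically linear (RAL) estimator has one [11, Chapter 25]. The space obtained in [1] is

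$$\Lambda^\perp(\gamma)=\{a(X)\epsilon:\ E[a(X)\mid\gamma^TZ]=0\}. \tag{2}$$

For a subspace $V$, we write $\Pi_V$ for the orthogonal projection and $Z_V=\Pi_VZ$. The *entropy* of a class at radius $\eta$ is the logarithm of the least number of $L^2$ balls of that radius needed to cover it.

## 4 Inference in the Interpretable Model

We begin with the influence functions. When $d_0=d$, write $m=r(U)$ with $U=\gamma^TZ$. In that case we use the following condition.

**(D)** $E|Z|^2<\infty$, and $Z$ has a density that vanishes outside an open convex set $O$ and is bounded away from zero on compact subsets of $O$. Moreover, either this density lies between two positive multiples of an elliptically symmetric density, or $r$ has a bounded continuous gradient.

The first alternative places no smoothness on $r$ or on the density. Let $\nabla r$ be the distributional gradient on $\gamma^TO$, and define the finite dimensional space

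$$\mathcal G=\big\{(Z-E[Z\mid U])^TB\nabla r(U):\ B\in\mathbb R^{p\times d},\ B\nabla r\in L^2_{\rm loc}\big\}\cap L^2(P).$$

**Theorem 1.** *Let $P\in\mathcal M_d$ with $m\in L^2(P)$. Suppose that $h$ is $L^2(P)$-differentiable in $\psi$ with gradient $\dot h$, that $v(X)=E[\epsilon^2\mid X]$ is bounded away from zero, and that $E[\epsilon^4\mid X]$ is bounded. The influence functions for $\psi$ are exactly*

$$\big\{a(X)\epsilon:\ a\in L^2(P)^q,\ E[a\dot h^T]=I_q,\ E[ag]=0\text{ for all }g\in\mathcal H\big\}, \tag{3}$$

*where*

1. *$\mathcal H=L^2(Z)$ if $d_0<d$, for any law of $Z$;*
2. *$\mathcal H=L^2(U)\oplus\mathcal G$ if $d_0=d$ and (D) holds.*

*Let $\tilde h$ be $\dot h$ minus its projection on $\mathcal H$ in the inner product $E[fg/v]$, and let $\mathcal I=E[\tilde h\tilde h^T/v]$. The set (3) is nonempty if and only if $\mathcal I$ is invertible. The efficient influence function is then $\mathcal I^{-1}\tilde h\,\epsilon/v$.*

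For smooth $r$, part 2 gives the elements of (2) with their usual normalization. For rough $r$, only the weakly differentiable directions impose constraints. Part 1 says that choosing $d$ too large, even by one, raises the efficiency bound to that of the partially linear model in all $p$ features [12]. If $Z$ also determines $X_{\rm int}$, then no RAL estimator exists.

We now show that uniform inference is possible nonetheless. From here on $h=\psi^TA$ with $A\in[-1,1]^q$. The analyst supplies a working law $Q$ for $X$ and a working regression $\hat\mu\in L^2(Q)$, either fixed or fitted on independent data. We require two conditions on $Q$.

**(A1)** For some $\kappa>0$, $E_Q\operatorname{Cov}_Q(A\mid\Gamma^TZ)\succeq\kappa I_q$ for every $\Gamma\in\mathbb R^{p\times2d}$.

**(A2)** For some nondegenerate Gaussian law $G$, $\log\int(dQ_Z/dG)^2\,dG\le J$.

Let $\mathcal P$ be the set of $P\in\mathcal M_d$ whose feature law has a density $\rho=dP_X/dQ$ and which satisfy

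$$\|\rho-1\|_{L^2(Q)}\le\delta_1,\qquad \|\mu-\hat\mu\|_{L^2(Q)}\le\delta_2,\qquad \rho(X)\,E_P[(Y-\hat\mu)^2\mid X]\le\sigma^2 .$$

Put $L=1+\log(p\wedge n)$, where $p\wedge n=\min(p,n)$.

**Theorem 2.** *Assume (A1), (A2) and $J\le n$, and let $t\ge1$. There is an estimator $\hat\psi$, based on $n$ independent observations, such that for every $P\in\mathcal P$, with probability at least $1-e^{-t}$,*

$$\|\hat\psi-\psi\|_\infty\le C\left\{\sigma\,\frac{L\sqrt{1+J}+\sqrt t}{\sqrt n}+\delta_1\delta_2\right\}. \tag{4}$$

*The constant $C$ depends only on $d$, $q$ and $\kappa$.*

The product term vanishes if either working model is correct. For example, if the feature law is known and $Y$ is bounded, we may take $\hat\mu=0$ and never estimate $r$ or $\gamma$. Given bounds on $\sigma$ and $\delta_1\delta_2$, inequality (4) yields confidence intervals that are valid in finite samples, for every $d_0\le d$.

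The estimator is built from a family of weights, each of which gives an element of (2) under $Q$. The family must be small in the following sense.

**Lemma 1.** *Assume (A1), (A2) and $J\le n$. There are functions $w_\Gamma(X)\in[-1,1]^q$, indexed by $\Gamma\in\mathbb R^{p\times 2d}$, such that*

$$E_Q[w_\Gamma\mid\Gamma^TZ]=0,\qquad \|M_\Gamma^{-1}\|_{\rm op}\le4/\kappa,\quad\text{where }M_\Gamma=E_Q[w_\Gamma A^T].$$

*For each coordinate $j$, the $L^2(Q)$ entropy $H$ of $\{w_{\Gamma,j}\}_\Gamma$ satisfies*

$$\int_{\eta_0\wedge1}^1\sqrt{H(\eta)}\,d\eta\le CL\sqrt{1+J},\qquad \eta_0=24\sqrt{(q+J)/n}.$$

Given estimates $\hat T_\Gamma$ of $E_P[w_\Gamma(Y-\hat\mu)]$, described in Section 7.2, we set

$$\hat\psi_\Gamma=M_\Gamma^{-1}\big(\hat T_\Gamma+E_Q[w_\Gamma\hat\mu]\big),\qquad \hat\psi_j=\inf_{\gamma_1\in\mathbb R^{p\times d}}\ \sup_{\gamma_2\in\mathbb R^{p\times d}}\ \hat\psi_{(\gamma_1,\gamma_2),j}. \tag{5}$$

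This way of combining pairwise estimators comes from the theory of linear functionals on finite unions of convex sets [13, 14]. There the squared error bound grows with the logarithm of the number of sets. A net of index spaces would have logarithmic size at least of order $p$, and would not suffice for discontinuous $r$. Lemma 1 avoids both problems. Its proof uses the following bound, which needs no smoothness of $a$ or of the density.

**Lemma 2.** *Let $Z\in\mathbb R^s$ have density $f$ with respect to $G=N(0,I_s)$, with $\int f^2dG\le e^J$. Let $a:\mathbb R^s\to[-1,1]$ be measurable. For $0<\eta\le1$, the class $\{E[a(Z)\mid Z_V]:\dim V\le D\}$ has entropy at most $C_D\{J+s\log(es/\eta)\}$ at radius $\eta$, under the law of $Z$.*

Finally, both terms of (4) are needed. Let $\Phi$ be the standard normal distribution function, and put

$$\kappa_0=\Phi\big(-\pi\sqrt{d/2}\big),\qquad J^*=\max\Big\{J\wedge p,\ \frac{J}{\log(e+J)}\Big\}.$$

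**Theorem 3.** *Let $q=1$, $p\ge2d+1$, $\kappa\le\kappa_0$, $\sigma^2=2$ and $\hat\mu=0$. Let $J\ge0$, $0\le\delta_1\le1$ and $\sqrt{(1+J)/n}\le\delta_2\le1$. There is a law $Q$ satisfying (A1) and (A2) such that, for an absolute constant $c>0$,*

$$\inf_{\hat\psi}\sup_{P\in\mathcal P}P\left(|\hat\psi-\psi|\ge c\Big\{\sqrt{(1+J^*)/n}+\delta_1\delta_2\Big\}\right)\ge\frac14 .$$

The worst-case rate is therefore $\sqrt{(1+J)/n}+\delta_1\delta_2$, up to logarithms of $n$, for every $p\ge2d+1$. For fixed $p$ and $J$ the two bounds agree up to constants. The choice $\delta_1=\delta_2=1$ shows that some knowledge of the nuisance functions is unavoidable.

## 5 Examples

### 5.1 A Residual With a Jump

Let $Z\sim N(0,I_p)$, $d=2$, $U=(Z_1,Z_2)$ and $r(u)=1\{u_1>0\}+\sin u_2$. Then $B\nabla r$ is locally square integrable exactly when the first column of $B$ vanishes. Hence $\mathcal G$ is spanned by $Z_j\cos Z_2$ for $j\ge3$. The efficiency bound for $\psi$ is the same as if the direction of the jump were known.

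### 5.2 Root-$n$ Estimation Without an Influence Function

Let $Z\sim N(0,I_p)$ and $A=k^{-1}\sum_{j\le k}\cos Z_j$, with $k\le p$. If $\dim V<k$, choose a unit vector $u\perp V$ supported on the first $k$ coordinates. The variable $(u^TZ)^2-1$ is independent of $Z_V$ and has variance 2. By Gaussian integration by parts, its covariance with $A$ is $-e^{-1/2}/k$. Thus

$$E\operatorname{Var}(A\mid Z_V)\ge 1/(2ek^2).$$

Take $k=2d+1$. Then (A1) holds and $J=0$. For every $\gamma$, the space (2) contains the natural candidate $(A-E[A\mid U])\epsilon/E\operatorname{Var}(A\mid U)$. Yet Theorem 1 shows that no influence function exists when $d_0<d$. With this feature law known and $Y$ bounded, Theorem 2 still gives uniform error $O(n^{-1/2})$ for fixed $p$, and $O(n^{-1/2}\log n)$ for all $p$.

Now take $k=2d$. Then $A=m_1+m_2$ with $m_1,m_2\in\mathcal R_d$, so the pairs $(\psi,m)=(1,-m_1)$ and $(0,m_2)$ give the same regression. The number $2d$ in (A1) therefore cannot be lowered to $2d-1$.

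## 6 Conclusion

We characterized the influence functions of the interpretable coefficient for rough residuals and overspecified structural dimension. We also gave a doubly robust estimator whose error, up to logarithms, depends on the distance of the features from Gaussianity and not on their number.

The logarithmic gap between Theorems 2 and 3 remains open, as does their extension to nonlinear $h$. We do not claim that the estimator (5) is asymptotically normal or efficient. It also searches over subspaces, and finding a fast implementation is a separate problem.

## 7 Supplement

### 7.1 Proof of Theorem 1

Let $\mathcal T$ be the set of $L^2(P)$ limits of $(m_t-m)/t$ as $t\to0$, over all families $m_t\in\mathcal R_d$. Let $\mathcal H$ be its closed linear span. We first prove (3) for this $\mathcal H$, and then identify it.

**Step 1: reduction to $\mathcal T$.** Let $\epsilon_K$ be $\epsilon$ clipped to $[-K,K]$. For large $K$, the quantity $E[\epsilon\epsilon_K\mid X]\ge v-E[\epsilon^4\mid X]/K^2$ is bounded away from zero. Hence

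$$\tau=\frac{\epsilon_K-E[\epsilon_K\mid X]}{E[\epsilon\epsilon_K\mid X]}$$

is bounded, with $E[\tau\mid X]=0$ and $E[\tau\epsilon\mid X]=1$.

Let $\mathcal N=\{g\in L^2(P):Eg=0,\ E[g\epsilon\mid X]=0\}$. The map $g\mapsto g-Eg-E[g\epsilon\mid X]\tau$ is a continuous projection onto $\mathcal N$ that preserves boundedness. So bounded elements are dense in $\mathcal N$. For each of them, $(1+tg)P$ is a regular path with constant regression function and constant $\psi$. Any influence function $\phi$ is therefore orthogonal to $\mathcal N$.

Put $a=E[\phi\epsilon\mid X]/v$. Then $\phi-a\epsilon$ lies in $\mathcal N$ and is orthogonal to $\mathcal N$, so $\phi=a\epsilon$.

Next take $\theta\in\mathbb R^q$ and $g\in\mathcal T$, with its family $m_t$. Put $\Delta_t=h(X_{\rm int};\psi+t\theta)+m_t-\mu$, so that $\Delta_t/t\to\dot\mu=\theta^T\dot h+g$ in $L^2$. Keep the law of $X$ fixed. Where $|\Delta_t|\le1/(2\|\tau\|_\infty)$, multiply the conditional law of $Y$ by $1+\Delta_t\tau$. Elsewhere, shift it by $\Delta_t$.

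The resulting law has regression function $\mu+\Delta_t$. The variables $(\Delta_t/t)^2$ are uniformly integrable as $t\to0$. Hence the shifted set has probability $o(t^2)$, and the path is differentiable in quadratic mean with score $\dot\mu\tau$. It is regular, so $E[a\dot\mu]=\theta$. This gives the constraints in (3).

Conversely, every regular path has $E[\epsilon\dot\ell\mid X]=\dot\psi^T\dot h+g$ for some $g\in\mathcal T$. Every element of (3) is thus an influence function.

Any $a$ in (3) has $E[a\tilde h^T]=I_q$, which forces $\mathcal I$ to be invertible. If $\mathcal I$ is invertible, then $a^*=\mathcal I^{-1}\tilde h/v$ satisfies the constraints, and $E[(a-a^*)a^{*T}v]=0$ for every other solution $a$. This proves the efficiency claims.

**Step 2: the case $d_0<d$.** For all $\omega$ and $b$, the function $m+t\cos(\omega^TZ+b)$ is in $\mathcal R_d$. By uniqueness of Fourier transforms, these cosines span a dense subspace of $L^2(Z)$. Thus $\mathcal H=L^2(Z)$.

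**Step 3: the inclusion $\mathcal H\subseteq L^2(U)\oplus\mathcal G$ when $d_0=d$.** We may take $\gamma$ orthonormal. Write $\Pi=\gamma\gamma^T$. All derivatives below are distributional on $O$. Since $O$ is convex, a locally integrable function whose derivatives vanish along $V^\perp$ is almost everywhere a function of $\Pi_Vz$.

In particular, $\partial_1r(U),\dots,\partial_dr(U)$ are linearly independent distributions, since otherwise $m$ would depend on only $d-1$ indices. Choose test functions $\varphi_j$ with $\langle\partial_ir(U),\varphi_j\rangle=1\{i=j\}$.

Let $m_t=m+tg_t\in\mathcal R_d$, with $g_t\to g$ in $L^2(P)$ and hence in $L^2_{\rm loc}(O)$. Let $\Pi_t$ project on a $d$-dimensional space containing the indices of $m_t$. Then

$$0=(I_p-\Pi_t)\nabla m_t=(I_p-\Pi_t)\gamma\,\nabla r(U)+t(I_p-\Pi_t)\nabla g_t. \tag{6}$$

Pairing with the $\varphi_j$ gives $(I_p-\Pi_t)\gamma=-t(I_p-\Pi_t)W_t$, where $W_t=(\langle\nabla g_t,\varphi_j\rangle)_j$ converges. Hence $\Pi_t\to\Pi$, and $(I_p-\Pi_t)\gamma/t$ converges to a matrix $-B$ with $\gamma^TB=0$. Dividing (6) by $t$ and passing to the limit gives

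$$(I_p-\Pi)\nabla g=B\nabla r(U).$$

On a product neighborhood in $O$, integrate this identity against a test function of $(I_p-\Pi)z$ with integral one, and integrate by parts. This shows that $B\nabla r\in L^2_{\rm loc}$. The function $g-z^TB\nabla r(U)$ has zero derivatives along $\gamma^\perp$, so it is a function of $U$. Therefore $g-E[g\mid U]\in\mathcal G$.

**Step 4: the reverse inclusion.** Clearly $L^2(U)\subseteq\mathcal T$. Take $g\in\mathcal G$ with matrix $B$. Replacing $B$ by $(I_p-\Pi)B$ leaves $g$ unchanged, so assume $\gamma^TB=0$. It suffices to show that $\tilde g=Z^TB\nabla r(U)$ is in $\mathcal T$. If $r$ has a bounded continuous gradient, use $m_t=r((\gamma+tB)^TZ)$ and dominated convergence.

In the elliptical case, note that $\mathcal T$ and $\mathcal G$ are invariant under affine changes of $Z$. We may thus assume from the start that the comparison density is radial. Its $L^2$ norm is equivalent to that of $P_Z$. The function $\tilde g$ is the odd part of $g$ under the reflection $2\Pi-I_p$, so it is square integrable.

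The matrix $S=B\gamma^T-\gamma B^T$ is skew-symmetric. The derivative of $m$ along the flow $z\mapsto e^{-tS}z$ is $\tilde g$, so

$$m(e^{-tS}z)-m(z)=\int_0^t\tilde g(e^{-uS}z)\,du.$$

Rotations act strongly continuously on $L^2$ of a radial density. The left side divided by $t$ therefore converges to $\tilde g$ in $L^2$. Since $m(e^{-tS}z)\in\mathcal R_d$, we get $\tilde g\in\mathcal T$. ∎

### 7.2 Proof of Theorem 2

We apply median-of-means estimators along a chain of nets, as in Bartl and Mendelson [15].

Suppose a variable has second moment at most $b^2$, and let $u\ge1$. By the Chebyshev and Hoeffding inequalities, the median of the means of $\lceil8u\rceil$ equal blocks has error at most $Cb\sqrt{u/n}$ with probability at least $1-e^{-u}$. If there are more blocks than observations, the estimate $0$ satisfies the same bound. We will also use

$$E_P[g(X)^2(Y-\hat\mu)^2]\le\sigma^2\|g\|_{L^2(Q)}^2. \tag{7}$$

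Fix a coordinate $j$. Let $l_1$ be the least integer $l\ge0$ with $2^{-l}\le4\eta_0$. For $w=w_{\Gamma,j}$ and $1\le l\le l_1$, let $\pi_lw$ be a nearest point in a minimal $2^{-l}$-net. Put $\pi_0w=0$. There are at most $e^{2H(2^{-l})}$ links $\pi_lw-\pi_{l-1}w$, each of norm at most $3\cdot2^{-l}$.

For each link $g$ at level $l$, estimate $E_P[g(Y-\hat\mu)]$ as above, with $u=t+\log q+l+2H(2^{-l})$. Let $\hat T_{\Gamma,j}$ be the sum of the estimates along the chain of $w$. By (7) and a union bound, with probability at least $1-e^{-t}$, for all $\Gamma$ and $j$,

$$\big|\hat T_{\Gamma,j}-E_P[w_{\Gamma,j}(Y-\hat\mu)]\big|\le4\sigma\eta_0+\frac{C\sigma}{\sqrt n}\Big(\sqrt t+\int_{\eta_0\wedge1}^1\sqrt{H(\eta)}\,d\eta\Big).$$

Suppose the columns of $\Gamma$ include those of the true $\gamma$. Then $E_Q[w_\Gamma\mu]=M_\Gamma\psi$, and so

$$M_\Gamma(\hat\psi_\Gamma-\psi)=\hat T_\Gamma-E_P[w_\Gamma(Y-\hat\mu)]+E_Q[w_\Gamma(\rho-1)(\mu-\hat\mu)].$$

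Each coordinate of the last term is at most $\delta_1\delta_2$ in absolute value. By Lemma 1, $\|\hat\psi_\Gamma-\psi\|_\infty\le\Delta$ simultaneously for all such $\Gamma$, where $\Delta$ is the right side of (4). Hence

$$\psi_j-\Delta\le\inf_{\gamma_1}\hat\psi_{(\gamma_1,\gamma),j}\le\hat\psi_j\le\sup_{\gamma_2}\hat\psi_{(\gamma,\gamma_2),j}\le\psi_j+\Delta .$$

The estimator is a Lipschitz function of finitely many medians, so it is measurable. ∎

### 7.3 Proof of Theorem 3

Throughout, $Y\in\{-1,1\}$, and $A=X_{\rm int}$ is a uniform sign under $Q$. Under $P_0$, let $X\sim Q$ and let $Y$ be an independent uniform sign, so that $\psi=0$.

Consider a mixture of $n$-fold products of laws in $\mathcal P$ with a common value $\psi$. If it is within total variation $1/2$ of $P_0^n$, then every estimator errs by at least $|\psi|/2$, with probability at least $1/4$, under $P_0$ or one of these laws. A chi-squared divergence of at most 1 suffices.

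We may choose $Q$ according to the largest term in the bound, so we treat the terms separately.

**Step 1: the terms $n^{-1/2}$ and $\delta_1\delta_2$.** Under $Q$, let $A$ be independent of $Z\sim N(0,I_p)$. The alternative $\rho=1$, $\mu=A/(2\sqrt n)$ has $\chi^2\le e^{1/4}-1$. This gives the first term.

The second uses random signs in the manner of [16, 17]. Split the range of $Z_1$ into $2n^2$ equiprobable intervals, and let $\beta(Z_1)$ take independent uniform signs on them. Set

$$\rho=1+\delta_1A\beta,\qquad \mu=\tfrac12\delta_2(\beta-\delta_1A).$$

These laws are in $\mathcal P$, with $\psi=-\delta_1\delta_2/2$. The likelihood ratio $\rho(1+Y\mu)$ averages to 1 over $\beta=\pm1$. So the mixture agrees with $P_0^n$ on the event that no interval holds two observations. This event has probability at least $1/2$.

For the two terms in $J^*$, we may now assume that the term exceeds a large absolute constant.

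**Step 2: a family of alternatives.** Let $s\le J$ be a positive multiple of 4. In $\mathbb R^{\max(p,s)}$ define

$$Z^\circ=\tfrac\pi2\sqrt s\,A\,e_T+N,$$

where $T$ is uniform on $\{1,\dots,s\}$, $N$ is standard normal, and $A,T,N$ are independent.

For a statistic with densities $f_\pm$ given $A=\pm1$, the expected conditional variance of $A$ is $\int2f_+f_-/(f_++f_-)$. This is at least the *overlap* $\int\min(f_+,f_-)$. If $\dim V\le2d$, then $E[s|\Pi_Ve_T|^2]\le2d$. By concavity of the minimum and convexity of $\Phi(-x)$ on $x\ge0$, the overlap of $Z^\circ_V$ is at least

$$2E\,\Phi\big(-\tfrac\pi2\sqrt s\,|\Pi_Ve_T|\big)\ge2\kappa_0. \tag{8}$$

Let $\Theta$ be the first $s$ coordinates of $Z^\circ/\sqrt s$. Let $\mathcal K$ be the set of vectors with $s/4$ entries equal to $-3$ and $3s/4$ entries equal to 1. For $k\in\mathcal K$, we have $|k|^2=3s$, and every entry is $1$ modulo 4. Hence $\sin(k^T\Theta)=A\cos(k^TN_{1:s}/\sqrt s)$. Define

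$$\mu_k=b\{\sin(k^T\Theta)-e^{-3/2}A\},\qquad b=\tfrac1{16}\sqrt{s/n}.$$

Then $|\mu_k|\le\delta_2$. With $x=k^Tk'/s\in[-3,3]$,

$$E[\mu_k\mu_{k'}]=b^2e^{-3}(\cosh x-1)\le b^2x^2.$$

Take $k,k'$ independent and uniform on $\mathcal K$. Then $sx=16W-s$, where $W$ counts the positions at which both equal $-3$. The variable $W$ is hypergeometric with mean $s/16$. Hoeffding's inequality for sampling without replacement [18] gives $\Pr(sx^2>u)\le2e^{-u/32}$. Thus

$$E_{k,k'}\big(1+E[\mu_k\mu_{k'}]\big)^n\le E\,e^{sx^2/256}\le9/7. \tag{9}$$

The left side is $1+\chi^2$ for the uniform mixture of the laws with $\rho=1$ and regression $\mu_k$.

**Step 3: the term $J\wedge p$.** Let $s$ be the largest multiple of 4 not exceeding $\min(p,J/3)$, and take $Z=Z^\circ$. Condition (A1) follows from (8). The law of $Z$ is a mixture of Gaussian shifts of squared length $\pi^2s/4$. By convexity, (A2) holds, since $\pi^2s/4\le J$. Each $\mu_k$ has the form (1) with one index and $\psi=-e^{-3/2}b$. Now (9) gives the bound.

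**Step 4: the term $J/\log(e+J)$.** We reproduce $\Theta$ modulo $2\pi$ inside $\mathbb R^p$, although $s$ may exceed $p$. Let $s$ be the largest multiple of 4 with $2(4\sqrt s)^s\le e^J$. It is of order $J/\log J$.

Let $F_\pm$ be the densities of $\Theta\bmod2\pi$ given $A=\pm1$, relative to the uniform law on the torus. Their Fourier coefficients satisfy $|\hat F_\pm(k)|\le e^{-|k|^2/(2s)}$. So $F_\pm$ are continuous and bounded by $(1+\sqrt{2\pi s})^s\le(4\sqrt s)^s$.

Choose $\Omega\in\mathbb R^{p\times s}$ with algebraically independent entries. It maps any $j\le2d+1$ linearly independent integer vectors to linearly independent vectors. Indeed, $j\le p$, and a $j\times j$ minor of the images is a nonzero integer polynomial in the entries of $\Omega$.

Put $\Theta_\lambda=\lambda\Omega^TZ\bmod2\pi$. Under $G=N(0,I_p)$, for $k\in\mathbb Z^s$,

$$\big|E_G[e^{ik^T\Theta_\lambda}\mid Z_V]\big|=\exp\{-\lambda^2\operatorname{dist}(\Omega k,V)^2/2\}. \tag{10}$$

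Taking $V=\{0\}$ shows that $\Theta_\lambda$ converges under $G$ to the uniform law as $\lambda\to\infty$.

Under $Q_\lambda$, give $Z$ the conditional law proportional to $F_\pm(\Theta_\lambda)\,dG$ when $A=\pm1$. The normalizing constants tend to 1, and $(A,\Theta_\lambda)$ converges in law to $(A,\Theta\bmod2\pi)$. For large $\lambda$, the density of $Z$ relative to $G$ is at most $e^J$, which gives (A2). Define $\mu_k$ with $\Theta_\lambda$ in place of $\Theta$. It again has one index, and the left side of (9) is below 2 for large $\lambda$.

It remains to check (A1), uniformly in $V$. Choose a finite set $\mathcal F\subset\mathbb Z^s$ with $\sum_{k\notin\mathcal F}|\hat F_\pm(k)|\le\kappa_0/2$. Linear independence is stable under small perturbations. So there is $\theta>0$ such that, whenever $\dim V\le2d$, the vectors $k\in\mathcal F$ with $\operatorname{dist}(\Omega k,V)<\theta$ generate a group $K$ of rank at most $2d$. Only finitely many groups $K$ occur.

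Let $F_\pm^K$ be the Fourier series of $F_\pm$ restricted to $K$, and let $(k_i)$ be a basis of $K$. Then $F_\pm^K$ are the conditional densities of $(k_i^T\Theta\bmod2\pi)_i$, viewed as functions on the original torus. Taking a function of a statistic cannot decrease overlap, so (8) gives $\int\min(F_+^K,F_-^K)\ge2\kappa_0$. By (10) and concavity,

$$E_G\min_\pm E_G[F_\pm(\Theta_\lambda)\mid Z_V]\ \ge\ E_G\min_\pm F^K_\pm(\Theta_\lambda)-\frac{\kappa_0}2-|\mathcal F|e^{-\lambda^2\theta^2/2}.$$

For each $K$, the right side has a limit of at least $3\kappa_0/2$. Hence, for large $\lambda$, every $Z_V$ with $\dim V\le2d$ has overlap at least $\kappa_0$ under $Q_\lambda$. This proves (A1). ∎

### 7.4 Proof of Lemma 1

All expectations and norms are under $Q$. After an affine change of $Z$, we may assume $G=N(0,I_p)$. Introduce $\xi\in\{-1,1\}^q$ with $E[\xi\mid X]=A$.

The plan is to find growing subspaces that capture the non-Gaussian part of the law of $(\xi,Z)$. We center a weight within the first subspace and correct it in each later one. Later corrections range over larger classes, but have smaller norms.

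**Step 1: a chain of subspaces.** This greedy step is in the spirit of projection pursuit [19] and weak regularity [20]. For a subspace $S$, let $G_S$ be the standard Gaussian law on $S$, and put

$$\mathcal E(S)=\mathrm{KL}\big(Q_{\xi,Z_S}\,\|\,\mathrm{Unif}\otimes G_S\big).$$

By (A2) and Jensen's inequality, $0\le\mathcal E(S)\le q+J$. For $S\subseteq S''$, the chain rule gives

$$\mathcal E(S'')-\mathcal E(S)=\mathrm{KL}\big(Q_{\xi,Z_{S''}}\,\|\,Q_{\xi,Z_S}\otimes G_{S''\cap S^\perp}\big). \tag{11}$$

Start from $T_0=\{0\}$, and let $\Delta_i=\sup_{\dim V\le2d}\{\mathcal E(T_i+V)-\mathcal E(T_i)\}$. Choose $T_{i+1}=T_i+V$ with increment at least $\Delta_i/2$, taking $T_{i+1}=T_i$ if $\Delta_i=0$. Then $\sum_i\Delta_i\le2(q+J)$. Also $\Delta_i=0$ for $i\ge p$, because the dimension increases until the chain stops.

Let $i_k$ minimize $\Delta_i$ over $2^k\le i<2^{k+1}$. Put $S_k=T_{i_k}$ and $\varepsilon_k=\sqrt{\Delta_{i_k}}$. Then

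$$\dim S_k\le p\wedge(4d\,2^k),\qquad \sum_k2^k\varepsilon_k^2\le2(q+J),\qquad \varepsilon_k=0\ \text{ if }2^k\ge p. \tag{12}$$

By Cauchy–Schwarz, $\tau_k:=6\sum_{i\ge k}\varepsilon_i\le12\sqrt{(q+J)2^{-k}}$. Let $k_0$ be the least $k$ for which this upper bound is at most $\kappa/(4q)$. Since $\kappa\le1$, we have $J\le2^{k_0}\le C(1+J)$.

**Step 2: centering within $S_k$ nearly suffices.** Let $w$ be a function of $(\xi,Z_{S_k})$ with $|w|\le1$ and $E[w\mid\Gamma^TZ_{S_k}]=0$. We claim that

$$\big\|E[w\mid\Gamma^TZ_{S'}]\big\|\le3\varepsilon_k\qquad\text{for every }S'\supseteq S_k. \tag{13}$$

Write $c$ for a version of this conditional mean bounded by 1. Put $S''=S_k+\operatorname{span}(\Pi_{S'}\Gamma)$ and $\tilde Q=Q_{\xi,Z_{S_k}}\otimes G_{S''\cap S_k^\perp}$. Under $\tilde Q$, the vector $\Gamma^TZ_{S'}$ equals $\Gamma^TZ_{S_k}$ plus noise independent of $(\xi,Z_{S_k})$. Hence $E_{\tilde Q}[wc]=0$.

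Squared Hellinger distance is bounded by relative entropy. So (11) gives $\int(\sqrt{dQ}-\sqrt{d\tilde Q})^2\le\varepsilon_k^2$ for the two laws of $(\xi,Z_{S''})$. Therefore

$$\|c\|_Q^2=(E_Q-E_{\tilde Q})[wc]\le\varepsilon_k(\|c\|_Q+\|c\|_{\tilde Q})\le2\varepsilon_k\|c\|_Q+\varepsilon_k^2,$$

which implies (13).

**Step 3: the weights.** Fix $j$ and $\Gamma$, and write $U_k=\Gamma^TZ_{S_k}$. Define

$$w^{k_0}=\tfrac12(\xi_j-E[\xi_j\mid U_{k_0}]),\qquad c_k=E[w^k\mid U_{k+1}],\qquad w^{k+1}=\frac{w^k-c_k}{1+|c_k|}.$$

By induction, $w^k$ is a function of $(\xi,Z_{S_k})$ with $|w^k|\le1$ and $E[w^k\mid U_k]=0$. By (13),

$$\|w^{k+1}-w^k\|\le2\|c_k\|\le6\varepsilon_k.$$

By (12), the sequence is eventually equal to some $w^\infty$, and $\|w^\infty-w^k\|\le\tau_k$. Applying (13) with $\varepsilon_k=0$ and $S'=\mathbb R^p$ gives $E[w^\infty\mid\Gamma^TZ]=0$. Set $w_{\Gamma,j}=E[w^\infty\mid X]$.

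The vector $E[w^{k_0}A^T]$ is row $j$ of $\frac12E\operatorname{Cov}(A\mid U_{k_0})$. This matrix is at least $\frac\kappa2I_q$ by (A1). It differs from $M_\Gamma$ by at most $q\tau_{k_0}\le\kappa/4$ in operator norm. Thus $\|M_\Gamma^{-1}\|_{\rm op}\le4/\kappa$.

**Step 4: entropy.** Let $H_k$ be the entropy of the class of all $w^k$ as $\Gamma$ varies. Marginals inherit (A2), by Jensen's inequality. For a fixed function $w$ bounded by 1, apply Lemma 2 in $S_k$ with $a=E[w\mid Z_{S_k}]$. For $k\ge k_0$, it shows that the class $\{E[w\mid U_k]\}_\Gamma$ has entropy at most

$$b_k(\eta)=C2^k\log\{e(p\wedge2^k)/\eta\}.$$

All net points may be clipped to $[-1,1]$. On $[-1,1]^2$, the map $(w,c)\mapsto(w-c)/(1+|c|)$ is 1-Lipschitz in $w$ and 2-Lipschitz in $c$. Take an $\eta$-net for the $w^k$, and for each net point an $\eta$-net of its conditional means given $U_{k+1}$. Conditional expectation is a contraction, so

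$$H_{k+1}(5\eta)\le H_k(\eta)+b_{k+1}(\eta).$$

Since $H_{k_0}\le b_{k_0}$, iterating gives

$$H_k(\eta)\le\sum_{i=k_0}^kb_i(5^{i-k-1}\eta)\le C2^k\log\{e(p\wedge2^k)/\eta\}.$$

Contraction also gives $H(\eta)\le H_k(\eta/2)$ whenever $\eta\ge2\tau_k$.

Let $k_1$ be the least $k\ge k_0$ with $2^k\ge p\wedge n$. Then $2\tau_{k_1}\le\eta_0$. Because $2^{k_0}\le C(1+J)\le Cn$, the integral of $\sqrt H$ over $[2\tau_{k_0},1]$ is at most $C\sqrt{(1+J)L}$.

For $k_0\le k<k_1$, the interval $[2\tau_{k+1},2\tau_k]$ has length $12\varepsilon_k$. On it, $H(\eta)\le C2^k\log(e2^k/\eta)$. Splitting at $\eta=4^{-k}$ bounds its contribution by

$$C\sqrt{2^k(k+1)}\,(\varepsilon_k+4^{-k}).$$

These indices satisfy $k+1\le CL$. By Cauchy–Schwarz and (12), the contributions sum to at most $CL\sqrt{1+J}$. ∎

### 7.5 Proof of Lemma 2

It suffices to treat subspaces of one fixed dimension, which we call $D$, with $1\le D\le s$. Constants depend only on $D$. We will approximate each conditional mean by a Lipschitz function of $B^TZ$, where the columns of $B$ come from a small set.

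Fix $0<\delta\le1/2$, and put

$$\Xi=J+s\log(es/\delta),\qquad R^2=4J+2s+8\log(1/\delta).$$

Since $G(|z|>R)\le2^{s/2}e^{-R^2/4}$, Cauchy–Schwarz gives $\Pr(|Z|>R)\le\delta$. Since $s\log(1+2J/s)\le2J$, we also have $s\log R\le C\Xi$.

**Step 1: a measure on frequencies.** Let $u_0$ be the Lebesgue density of $Z$ multiplied by $1\{|z|\le R\}$, and let $u_1=au_0$. Then $\int u_i^2\le e^J$. Let $\zeta(z)$ be the average of $e^{-i\omega^Tz}$ over $|\omega|\le1/R$. It is real, and exceeds $1/2$ for $|z|\le R$. Define

$$\nu(d\omega)=\frac{|\widehat{u_0/\zeta}(\omega)|^2+|\widehat{u_1/\zeta}(\omega)|^2}{\operatorname{vol}\{|\omega'|\le1/R\}}\,d\omega.$$

By Plancherel's theorem, $\nu(\mathbb R^s)\le8(2\pi)^se^J(R\sqrt s/2)^s\le e^{C\Xi}$.

The value $\hat u_i(\omega)$ is the average of $\widehat{u_i/\zeta}$ over the ball of radius $1/R$ about $\omega$. So $|\hat u_i(\omega)|^2\le\nu(\omega+\mathbb B)$, where $\mathbb B$ is the closed unit ball. For a measurable subset $E$ of a $D$-dimensional subspace, Fubini's theorem gives

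$$\int_E|\hat u_i|^2\le2^D\nu(E+\mathbb B), \tag{14}$$

where the integral is $D$-dimensional.

**Step 2: a basis for each subspace.** For an $s\times D$ matrix $B$ of full rank, put $B^+=(B^TB)^{-1}B^T$ and

$$E_B=\{\omega:\ \operatorname{dist}(\omega,\operatorname{span}B)\le1,\ \|B^+\omega\|_\infty>1\}.$$

Each $E_B$ is a fixed Boolean combination of $2D+1$ inequalities of degree at most two. These sets therefore have VC dimension at most $Cs^2$.

We use the ε-net theorem [21]. For a probability measure and a class of VC dimension $v$, it provides a set of at most $Cv\theta^{-1}\log(2/\theta)$ points that meets every member of measure greater than $\theta$. After normalizing $\nu$, we obtain a set $N$ with $|N|\le e^{C\Xi}$ that meets every $E_B$ with $\nu(E_B)>\delta^2R^{-D}$.

Given $V$, form the finite set consisting of an orthonormal basis of $V$ and the projections $\Pi_V\omega$ of all $\omega\in N$ within distance 1 of $V$. Choose from it $D$ vectors spanning the largest volume, and make them the columns of $B$. By Cramer's rule, every $x$ in the set has $\|B^+x\|_\infty\le1$. It follows that:

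- $E_B$ misses $N$, so $\nu(E_B)\le\delta^2R^{-D}$;
- $\|B^+x\|_\infty\le\sqrt D\,|x|$ for all $x\in\mathbb R^s$;
- the columns of $B$ lie in $(N\cup\{0\})+\mathbb B$.

If $\|y\|_\infty>1+\sqrt D$, then $By+\mathbb B\subseteq E_B$. With $b=\det(B^TB)^{1/2}$, inequality (14) now gives

$$\int_{\|y\|_\infty>1+\sqrt D}|\hat u_i(By)|^2\,dy\le C\delta^2/(R^Db). \tag{15}$$

**Step 3: a Lipschitz approximation.** Let $v_i$ be the density of the image of $u_i\,dz$ under $z\mapsto B^Tz$. Then $\hat v_i(y)=\hat u_i(By)$, $|v_1|\le v_0$ and $\int v_0\le1$. Both densities vanish outside a set of volume at most $(2R)^Db$.

Fix a Schwartz function $\chi$ on $\mathbb R^D$ with $0\le\hat\chi\le1$ and $\hat\chi=1$ on $\{\|y\|_\infty\le1+\sqrt D\}$. By (15), Plancherel and Cauchy–Schwarz, $v_i-v_i*\chi$ has $L^1$ norm at most $C\delta$ on any set of volume at most $2(2R)^Db$. The difference $v_i(\cdot+x)-v_i$ is supported on such a set, and $\|\nabla(v_i*\chi)\|_1\le C$. Hence

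$$\|v_i(\cdot+x)-v_i\|_1\le C(\delta+|x|).$$

Put $c=v_1/v_0$, with $c=0$ where $v_0=0$. Since $|c|\le1$,

$$\int|c(y+x)-c(y)|\,v_0(y)\,dy\le\sum_{i=0}^1\|v_i(\cdot+x)-v_i\|_1\le C(\delta+|x|).$$

Mollifying $c$ at scale $\delta$ gives a $(C/\delta)$-Lipschitz function $F$ with $|F|\le1$ and $\int|F-c|v_0\le C\delta$. By the definition of $c$,

$$E\big[\{a(Z)-c(B^TZ)\}1\{|Z|\le R\}\mid Z_V\big]=0.$$

Writing $a_V=E[a(Z)\mid Z_V]$, and using $\Pr(|Z|>R)\le\delta$, we conclude that

$$E|a_V-F(B^TZ)|\le C\delta. \tag{16}$$

**Step 4: counting.** Partition $(N\cup\{0\})+\mathbb B$ into at most $e^{C\Xi}$ cells of diameter at most $\delta^2/R$. Group the subspaces according to the cells that contain the columns of their matrices. There are at most $e^{C\Xi}$ groups.

Let $V$ and $V'$ be in one group, with matrices $B$ and $B'$. On $\{|Z|\le R\}$ we have $|F(B^TZ)-F(B'^TZ)|\le C\delta$. So (16) holds with $F(B'^TZ)$ in place of $F(B^TZ)$. This function is orthogonal to $a-a_{V'}$, which gives $E[(a-a_{V'})a_V]\le C\delta$. By symmetry,

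$$\|a_V-a_{V'}\|^2=E[(a-a_{V'})a_V]+E[(a-a_V)a_{V'}]\le C\delta.$$

Taking $\delta$ to be a small constant multiple of $\eta^2$ proves the lemma. ∎

## References

1. N. Sani, J. Lee, R. Nabi and I. Shpitser. A semiparametric approach to interpretable machine learning. arXiv:2006.04732, 2020.
2. Y. Ma and L. Zhu. A semiparametric approach to dimension reduction. *J. Amer. Statist. Assoc.*, 107, 2012.
3. Y. Ma and L. Zhu. Doubly robust and efficient estimators for heteroscedastic partially linear single-index models allowing high dimensional covariates. *J. R. Stat. Soc. B*, 75, 2013.
4. W. Luo, B. Li and X. Yin. On efficient dimension reduction with respect to a statistical functional of interest. *Ann. Statist.*, 42, 2014.
5. A. Dalalyan, A. Juditsky and V. Spokoiny. A new algorithm for estimating the effective dimension-reduction subspace. *J. Mach. Learn. Res.*, 9, 2008.
6. A. Lee. Locally regular and efficient tests in non-regular semiparametric models. arXiv:2403.05999, 2024.
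7. H. Eftekhari, M. Banerjee and Y. Ritov. Inference in high-dimensional single-index models under symmetric designs. arXiv:1909.03540, 2019.
8. J. Xu, Y. Jia, Y. Chen and X. Chen. Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384, 2026.
9. P. M. Robinson. Root-N-consistent semiparametric regression. *Econometrica*, 56, 1988.
10. A. D'Amour, P. Ding, A. Feller, L. Lei and J. Sekhon. Overlap in observational studies with high-dimensional covariates. *J. Econometrics*, 221, 2021.
11. A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
12. G. Chamberlain. Efficiency bounds for semiparametric regression. *Econometrica*, 60, 1992.
13. T. T. Cai and M. G. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.*, 32, 2004.
14. A. Juditsky and A. Nemirovski. Near-optimal recovery of linear and N-convex functions on unions of convex sets. arXiv:1804.00355, 2018.
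15. D. Bartl and S. Mendelson. Uniform mean estimation via generic chaining. arXiv:2502.15116, 2025.
16. J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*, 16, 1997.
17. S. Balakrishnan, E. H. Kennedy and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.
18. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.
19. P. J. Huber. Projection pursuit. *Ann. Statist.*, 13, 1985.
20. A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.
21. D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 2, 1987. For general probability measures, see J. Matoušek, *Lectures on Discrete Geometry*, Springer, 2002, Section 10.2.
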